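# Persistence Diagrams Recognize Isotropy: A Rigidity Theorem for Gaussian Textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines on persistence diagrams are used to recognize textures, although a diagram is unchanged by every deformation of the image domain and records no directions. We prove that it nevertheless recognizes isotropy. Suppose that a standardized, smooth, stationary Gaussian texture on $\mathbb R^n$ has the same mean diagram of connected components as an isotropic one with analytic covariance. Then the two agree in law up to a volume-preserving linear map. No symmetry is assumed of the first texture, and not even a finite mixture of other textures can imitate the isotropic one. Hence the persistence scale-space kernel, at any scale, linearly separates large samples of the isotropic texture from those of any finite family of Gaussian textures that are not linear images of it. The proof compares the two ends of the diagram: one responds to a maximum over directions, the other to an average.

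## 1. Introduction

A topological learning pipeline has two stages. An image is first reduced to a persistence diagram, and the diagram is then mapped to a Hilbert space. Reininghaus, Huber, Bauer and Kwitt [21] put the second stage on firm ground. Their persistence scale-space kernel $k_\sigma$ is stable, its feature map is injective, and they applied it to texture recognition using diagrams of connected components. Stability preserves a margin between two classes. Whether there is any margin to preserve is decided in the first stage, which is far from injective.

We study this question for stationary Gaussian fields, a standard model of textures [12]. Since $k_\sigma$ is additive, what it sees of a large sample of a field $f$ is the *mean diagram* $\nu_0(f)$, the distribution of birth–death pairs per unit volume. This is a measure in the plane, while the unknown power spectrum is a function of $n$ variables. The mean diagram is also invariant under all volume-preserving linear maps of the domain. It is therefore natural to suspect that an oriented texture can be tuned to look like an isotropic one. For the Euler characteristic curve and the distributions of critical values this is indeed so (Sec. 6.1).

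**Contribution.** We show that it is impossible for persistence. Let $f$ be an isotropic texture with analytic covariance and let $g$ be an arbitrary texture, in the sense of Definition 1. Then

$$\nu_0(g)=\nu_0(f)\quad\Longleftrightarrow\quad g\overset{\text{law}}{=}f\circ A\ \text{ for a linear map $A$ with }|\det A|=1 .$$

More strongly, $\nu_0(f)$ spans an extreme ray of the cone generated by the mean diagrams of all textures (Theorem 12). This gives a positive margin for a support vector machine with kernel $k_\sigma$ (Corollary 14). We also compute the exact exponential decay of an isotropic mean diagram near its low end in every homological degree (Theorem 8). It follows that, in each degree, dilations account for all linear relations among analytic isotropic textures (Theorem 13).

## 2. Related work

Earlier work falls into two groups, according to whether it studies the forward or the inverse problem.

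The forward problem is to describe the diagram of a given field. It was raised by Adler et al. [2]. Exact formulas exist for local quantities, such as the Euler characteristic [4] and the densities of critical values [5], but these involve spectral moments of order at most four. Gayet [14] studies the topology of high excursion sets, and Hirsch and Lachièze-Rey [16] prove central limit theorems for Betti numbers. The dependence of the diagram on the spectrum has been explored through fitting formulas [11], simulation [1, 20] and numerical Fisher information [6]. Our construction of the mean diagram adapts the method of Hiraoka, Shirai and Trinh [15] for point processes.

The inverse problem is surveyed in [19]. Kwitt et al. [18] modify $k_\sigma$ so that it distinguishes laws of diagrams, which leaves open whether different fields produce different laws. Curry, Mukherjee and Turner [8] recover a generic embedded simplicial complex, up to an orthogonal map, from the distribution of its topological summaries over random directions. Classical tests of isotropy, such as Cabaña's [7], use the directions of level curves, which a diagram does not retain.

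The work closest to ours in technique is that of Adler and Samorodnitsky [3]. They use large deviations to estimate the probability that a field is high on a sphere and lower at its center, and they reduce this to an extremal problem in the reproducing kernel Hilbert space. Our profiles $h_{t,\theta}$ are of this kind. A point of a persistence diagram, however, may come from a cycle of any shape. We have to prove that round cycles are exactly optimal for isotropic fields, and to control the loss when isotropy fails. The plan of recognizing symmetry through the equality case of an inequality is borrowed from the classical proof that one can hear a disk [17].

## 3. Background

**Persistence diagrams.** We write $D_k(f|_Q)$ for the degree-$k$ diagram of the sublevel sets of $f$ on $Q$, over a fixed field and without essential classes [10]. We view it as a counting measure on $\Omega^\circ=\{(b,d):b<d\}$, whose closure is $\Omega$. Its points are called *bars*. Throughout, $n\ge2$, $Q_L=[-L,L]^n$ with $L\in\mathbb N$, and $B_\delta$ is the closed ball of radius $\delta$ about $0$.

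**Gaussian textures.**

**Definition 1.** A *texture* is a centered stationary Gaussian field on $\mathbb R^n$ of variance one, whose spectral measure $\rho$ has a density and finite moments of all orders. Its covariance is $r(x)=\int\cos(x\cdot\xi)\,d\rho(\xi)$. The texture is *isotropic* if $r$ is radial, *analytic* if $r$ is real analytic at $0$, and *normalized* if $\int(e\cdot\xi)^2d\rho=1$ for all unit vectors $e$.

All textures have the same gray-value histogram. Each can be normalized by a linear change of variables, which is a dilation in the isotropic case. For a normalized texture we put
$$\kappa(e)=\int(e\cdot\xi)^4\,d\rho,$$
and we write $\bar\kappa$ for its mean over the unit sphere. A texture is analytic exactly when $\rho$ has an exponential moment, and $\rho$ is then determined by its moments. This covers band-limited textures and textures blurred with a Gaussian of any width.

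The paths of a texture are smooth, and the field is mixing. Distinct partial derivatives at finitely many points form a nondegenerate Gaussian vector, since a nonzero exponential polynomial cannot vanish $\rho$-almost everywhere. We use two known consequences.

- **(G1)** On a fixed convex polytope, $f$ is almost surely a stratified Morse function with distinct critical values. The expected number of critical points of its restriction to a $j$-dimensional face is at most a constant times the $j$-volume of that face [4, Ch. 11].
- **(G2)** The number $\mathcal N$ of critical points in the unit cube has finite moments of all orders [13].

By (G1), every bar is born and dies at a critical point, and no critical point is used twice. An interior death in degree $k$ has index $k+1$. A birth in degree $0$ is a local minimum.

**Mean diagrams.** The following is proved in Appendix A.

**Proposition 1.** *For every texture and every $k$ there is a finite measure $\nu_k(f)$ on $\Omega^\circ$ such that*
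$$\frac1{|Q_L|}\int\varphi\,dD_k(f|_{Q_L})\longrightarrow\int\varphi\,d\nu_k(f)$$
*almost surely and in expectation. Here $\varphi$ is any bounded continuous map from $\Omega$ to a Hilbert space that vanishes on the diagonal. Moreover, $\nu_k(f\circ A)=|\det A|\,\nu_k(f)$ for every invertible linear map $A$.*

In particular, $\nu_k$ of an open set is at most the lower limit of the expected counts per unit volume. For a compact subset of $\Omega^\circ$ it is at least the upper limit.

**Large deviations.** The Cameron–Martin space $\mathcal H$ consists of the real functions $h(x)=\int e^{ix\cdot\xi}\hat h(\xi)\,d\rho$, with $\|h\|=\|\hat h\|_{L_2(\rho)}$. Translations act isometrically, $\hat r=1$, and $h(0)=\langle h,r\rangle$. We have $|h|\le\|h\|$, and each derivative of $h$ is uniformly bounded by a constant times $\|h\|$.

On a compact cube or ball $K$, the fields $f/T$ satisfy a large deviation principle in $C^2(K)$ as $T\to\infty$. The speed is $T^2$, and the good rate function is $F\mapsto\frac12\inf\{\|h\|^2:h|_K=F\}$ [9, Thms. 3.4.5 and 3.4.12].

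For $S,p>0$ we probe the low and the high end of a diagram with the sets
$$Z^-(S,p)=\{d\le-S,\ d-b\ge p\},\qquad Z^+(S,p)=\{b\ge S,\ d-b\ge p\}.$$

**Definition 2.** A set $Z$ is *heavy* for a measure $\nu$ if $\liminf_{T\to\infty}T^{-2}\log\nu(TZ)\ge-\frac12$. It is *light* if $\limsup_{T\to\infty}T^{-2}\log\nu(TZ)<-\frac12$.

No set is both. Neither notion changes when $\nu$ is multiplied by a positive constant, so we may always normalize our textures.

**Lemma 2.** *Let $Z=Z^\pm(S,p)$. Let $\mathcal C\subset C^2(B_1)$ be a set whose closure contains no $h|_{B_1}$ with $\|h\|\le1$. Suppose that, almost surely, every bar of $D_k(f|_{Q_L})$ in $TZ$ is born or dies at a point $z$ that either lies within distance $1$ of $\partial Q_L$ or satisfies $\pm f(z+\cdot)/T\in\mathcal C$. Then $Z$ is light for $\nu_k(f)$.*

*Proof.* Consider the set of $F\in C^2([-1,2]^n)$ with $F(z+\cdot)\in\overline{\mathcal C}$ for some $z\in[0,1]^n$. It is closed and misses the unit ball of $\mathcal H$. The rate function is good, so its infimum on this set exceeds $\frac12$.

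By (G2) and Hölder's inequality, the expected number of critical points $z\in[0,1]^n$ with $\pm f(z+\cdot)/T\in\mathcal C$ is therefore at most $e^{-(1+c)T^2/2}$, for some $c>0$ and all large $T$. The expected number of critical points near $\partial Q_L$ is $O(L^{n-1})$. Since $(T+1)Z$ lies in the interior of $TZ$, Proposition 1 gives $\nu_k((T+1)Z)\le e^{-(1+c)T^2/2}$. ∎

**Kernels.** The kernel of [21] is $k_\sigma(D,D')=\langle\Phi_\sigma(D),\Phi_\sigma(D')\rangle_{L_2(\Omega)}$, where
$$\Phi_\sigma(\mu)(x)=\frac1{4\pi\sigma}\int\Big(e^{-|x-y|^2/4\sigma}-e^{-|x-\bar y|^2/4\sigma}\Big)\,d\mu(y)$$
and the bar denotes reflection in the diagonal. The map $\Phi_\sigma$ is injective on finite signed measures on $\Omega^\circ$. Indeed, if $\Phi_\sigma(\mu)$ vanishes on $\Omega$, then by antisymmetry it vanishes on $\mathbb R^2$. Taking Fourier transforms gives $\mu=\bar\mu$, and so $\mu=0$.

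## 4. The two ends of the mean diagram

A bar far from the origin is rare, and it almost always arises in the way that costs the least Cameron–Martin norm. At the low end, this is a deep well split in two, and the field may choose the direction of the split. At the high end, it is a shallow crater on a high peak, whose wall must stand in every direction. To make this precise, we will

1. define the extremal profiles,
2. show that they produce bars, and
3. bound the bars that any other profile can produce.

### 4.1 Extremal profiles

Fix a texture and a subspace $V$ of dimension $q\ge1$, and let $W=V^\perp$. Let $M_th$ be the mean of $h(t\omega)$ over the unit vectors $\omega\in V$. Put $Y=|\xi_V|^2$ and $m_i=\int Y^i\,d\rho$. Then $M_th=\int j(t^2Y)\,\hat h\,d\rho$, where
$$j(u)=\operatorname{avg}_\omega\cos(\sqrt u\,\omega_1)=1-\frac u{2q}+\frac{u^2}{8q(q+2)}-\cdots$$
has bounded derivatives of all orders on $[0,\infty)$. Since $Y$ has no atoms, the Cauchy–Schwarz inequality gives $m_1^2<m_2$ and $m_2^2<m_1m_3$.

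Let $a(t)$ and $s(t)$ be the mean and the standard deviation of $j(t^2Y)$ under $\rho$. In terms of the covariance,
$$a(t)=M_tr,\qquad s(t)^2=\operatorname{avg}_{\omega,\omega'}a(t|\omega-\omega'|)-a(t)^2. \tag{1}$$
Define the unit vector $N_t\perp r$ by $\hat N_t=(j(t^2Y)-a(t))/s(t)$. Near $t=0$, the quantities $a$, $s/t^2$ and $N_t\in\mathcal H$ are smooth functions of $u=t^2$. At $t=0$ we have $s/t^2=\sqrt{m_2-m_1^2}/2q$ and $\hat N_0=(m_1-Y)/\sqrt{m_2-m_1^2}$.

For $0<\theta<\pi/2$ put
$$h_{t,\theta}=\cos\theta\;r+\sin\theta\;N_t,\qquad G(t,\theta)=s(t)\sin\theta-(1-a(t))\cos\theta .$$
Suppose $\|h\|\le1$ and $h(0)=\cos\theta$. Then $h=\cos\theta\,r+h'$ with $h'\perp r$ and $\|h'\|\le\sin\theta$, and $M_th=a\cos\theta+s\langle h',N_t\rangle$. Expanding $\|h'-\sin\theta\,N_t\|^2$ gives
$$M_th-h(0)\le G(t,\theta)-\frac{s(t)}{2\sin\theta}\,\|h-h_{t,\theta}\|^2, \tag{2}$$
with equality if $\|h\|=1$.

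Define the *critical angle* $\theta_0$ by $\sin\theta_0=m_1/\sqrt{m_2}$, and set
$$h_*=h_{0,\theta_0},\qquad\alpha(\theta)=\frac{\sqrt{m_2}}{2q}\sin(\theta-\theta_0),\qquad\beta=\frac{m_1m_3-m_2^2}{8q(q+2)\,m_2\cos\theta_0}>0 .$$
Substitution gives
$$\hat h_*=\frac{1-m_1Y/m_2}{\cos\theta_0},\qquad M_th_*=\cos\theta_0-\beta t^4+O(t^6). \tag{3}$$
For a normalized texture,
$$\sin^2\theta_0=\frac1{\kappa(e)}\ \text{ if }V=\mathbb Re,\qquad\sin^2\theta_0=\frac{3n}{(n+2)\bar\kappa}\ \text{ if }V=\mathbb R^n. \tag{4}$$

From now on, $c,C>0$ denote constants that depend only on the textures and subspaces involved, and $\delta<\frac12$ is a sufficiently small radius. The phrase "$\theta$ near $\theta_0$" means $\theta_0\le\theta\le\theta_1$, where $\theta_1>\theta_0$ is chosen after $\delta$.

**Lemma 3.**

*(a) If $\|h\|\le1$ and $\Delta_Vh(0)\ge0$, then $h(0)\le\cos\theta_0$ and $\|h-h_*\|^2\le2(1-h(0)/\cos\theta_0)$.*

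*(b) For $\theta$ near $\theta_0$, the function $G(\cdot,\theta)$ has a unique maximizer $\tau=\tau(\theta)$ in $[0,\delta]$. The maximum $P(\theta)$ is continuous and increasing. As $\theta\downarrow\theta_0$, we have $\tau^2\sim\alpha/2\beta$ and $P\sim\alpha^2/4\beta$.*

*(c) Let $\theta$ be near $\theta_0$ and put $h_\theta=h_{\tau,\theta}$. If $\|h\|\le1$, $h(0)=\cos\theta$ and $\gamma=\|h-h_\theta\|$, then for $0\le t\le\delta$,*
$$M_th-h(0)\le P(\theta)-c(t^2-\tau^2)^2-c\,\gamma^2t^2 .$$

*Proof.* By (3), $\cos\theta_0\langle h,h_*\rangle=h(0)+\frac{m_1}{m_2}\Delta_Vh(0)$. This gives (a).

Since $\|h_*-h_{t,\theta_0}\|=O(t^2)$, the equality case of (2) and (3) give $G(t,\theta_0)=-\beta t^4+O(t^6)$. As a function of $u=t^2$, $G$ has derivative $\alpha(\theta)$ at $0$. Its second derivative tends to $-2\beta$ as $(u,\theta)\to(0,\theta_0)$. Also, $G$ increases with $\theta$. This proves (b), together with the bound $G\le P-c(t^2-\tau^2)^2$.

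Finally, $\|h-h_{t,\theta}\|^2\ge\frac12\gamma^2-C(t^2-\tau^2)^2$, and $s(t)$ is comparable to $t^2$. So (c) follows from (2) when $\delta$ is small. ∎

The angle $\theta_0$ and the germ of $P$ do not depend on $\delta$ and are unchanged by dilations of the domain. The germ responds to every further Taylor coefficient of $a$, always with the same sign.

**Lemma 4.** *Consider two textures, each with a $q$-dimensional subspace. Suppose that $a_2(t)-a_1(t)=\eta t^{2m}+O(t^{2m+2})$ with $m\ge3$ and $\eta\ne0$. Then the critical angles agree, and for $\theta$ near $\theta_0$,*
$$\big(P_2(\theta)-P_1(\theta)\big)/\eta\ \ge\ c\,(\theta-\theta_0)^{m-1}.$$

*Proof.* The moments $m_1$ and $m_2$ agree, and hence so does $\theta_0$. By (1),
$$s_2^2-s_1^2=(K-2)\eta t^{2m}+O(t^{2m+2}),\qquad K=\operatorname{avg}|\omega-\omega'|^{2m}.$$
Jensen's inequality gives $K\ge2^m>2$. Dividing by $s_1+s_2$, which is comparable to $t^2$, we obtain $(G_2-G_1)/\eta\ge ct^{2m-2}$ for small $t$. The number $P_2-P_1$ lies between the values of $G_2-G_1$ at $\tau_1$ and $\tau_2$. Both $\tau_i^2$ are comparable to $\theta-\theta_0$. ∎

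### 4.2 Lower bounds

Let the texture be normalized. We call $V$ *admissible* if the texture is isotropic, or if $V=\mathbb Re$ and $e$ maximizes $\kappa$.

**Lemma 5.** *Let $V$ be admissible. There is $c_0>0$ such that, for small $\delta$, every $h$ sufficiently close to $h_*$ satisfies*

- **(B1)** $\partial_w^2h<-c_0$ *on $B_\delta$ for all unit $w\in W$, and*
- **(B2)** $h<h(0)$ *on $\partial B_\delta$.*

*For $\theta$ near $\theta_0$, the profile $h_\theta$ is at most $\cos\theta$ on $W\cap B_\delta$, at least $\cos\theta$ on $V\cap B_\tau$, and equal to $\cos\theta+P(\theta)$ on $V\cap\partial B_\tau$.*

*Proof.* The profiles are even, and in both admissible cases they are radial on $V$. By (3), $h_*(v)=\cos\theta_0-\beta|v|^4+O(|v|^6)$ for $v\in V$. Let $w\in W$ be a unit vector. Then
$$\cos\theta_0\;\partial_w^2h_*(0)=-1+\frac{m_1}{m_2}\int\xi_w^2\,Y\,d\rho .$$

In the isotropic case, $m_1=q$, $m_2=q(q+2)\kappa/3$, and the integral equals $q\kappa/3$. The right side is thus $-2/(q+2)$. The mixed second derivatives between $V$ and $W$ vanish by symmetry.

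In the other case, the first and second order conditions for a maximum of $\kappa$ read $\int\xi_e^3\xi_w\,d\rho=0$ and $\int\xi_e^2\xi_w^2\,d\rho\le\kappa(e)/3$. The first gives $\partial_e\partial_wh_*(0)=0$. The second bounds the right side by $-2/3$.

In both cases $h_*$ has no cubic terms, so
$$h_*(v+w)\le h_*(0)-\beta|v|^4-c|w|^2+O\big(|w|(|v|+|w|)^3+|v|^6\big).$$
Hence $0$ is a strict local maximum, and (B1) and (B2) follow by continuity.

The bound on $W$ follows from (B1) and $\nabla h_\theta(0)=0$. The value on $V\cap\partial B_\tau$ is the equality case of (2). The bound on $V\cap B_\tau$ holds because $M_th_\theta$ is concave in $t^2$, by (3) and continuity. ∎

**Proposition 6.** *Let $V$ be admissible and let $\theta>\theta_0$ be near $\theta_0$.*

*(a) $Z^-(\cos\theta,P(\theta))$ is heavy for $\nu_{q-1}$.*

*(b) If the texture is isotropic and $V=\mathbb R^n$, then $Z^+(\cos\theta,P(\theta))$ is heavy for $\nu_0$.*

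*Proof.* Write $S=\cos\theta$ and $P=P(\theta)$. Let $\varepsilon>0$ be small, and let $z$ be a lattice point in the interior of $Q_L$.

(a) Suppose that $F=-f(z+\cdot)/T$ satisfies $|F-h_\theta|<\varepsilon$ on $B_\delta$. Put $X_y=\{x\in B_\delta:F(x)\ge y\}$. By (B2), $X_y$ misses $\partial B_\delta$ for $y\ge S-2\varepsilon$. In this range, the homology of the sets $X_y$ is a direct summand of the persistence module of $f|_{Q_L}$. Different points $z$ give different summands.

The sphere $V\cap\partial B_\tau$ lies in $X_{S+P-\varepsilon}$. Its reduced class is nonzero in $X_{S+2\varepsilon}$, since that set misses $W$. It is zero in $X_{S-\varepsilon}$, since that set contains $V\cap B_\tau$. So $f/T$ has a bar of degree $q-1$ with
$$-1-\varepsilon\le b\le-S-P+\varepsilon,\qquad-S-2\varepsilon\le d\le-S+\varepsilon .$$

This compact rectangle lies in $(1-\varepsilon')Z^-(S,P)$, where $\varepsilon'\to0$ as $\varepsilon\to0$. Since $\|h_\theta\|=1$, our assumption on $F$ has probability at least $e^{-T^2/2-o(T^2)}$. Sum over $z$, apply Proposition 1, and let $\varepsilon\to0$.

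(b) Suppose instead that $f(z+\cdot)/T$ is within $\varepsilon$ of $h_\theta$ on $B_\delta$. Its minimum over $B_\tau$ is within $\varepsilon$ of $S$ and gives birth to a component. This component cannot leave $B_\tau$ below the level $S+P-\varepsilon$. By (B2), it has merged with an older one by the level $1+\varepsilon$. Conclude as in (a). ∎

### 4.3 Upper bounds

Lemma 3(c) bounds spherical means. To bound a bar, we need a single ray along which such a bound holds at all radii at once.

Let $\nabla h(0)=0$ and let $\omega\in V$ be a unit vector. Split the nonradial part of $h$ into its even and odd parts:
$$h(t\omega)-M_th=t^2E^h_\omega(t^2)+t^3O^h_\omega(t^2).$$
Explicitly,
$$E^h_\omega(u)=\int\frac{\cos(\sqrt u\,\omega\cdot\xi)-j(uY)}{u}\,\hat h\,d\rho,\qquad O^h_\omega(u)=i\int\frac{\sin(\sqrt u\,\omega\cdot\xi)-\sqrt u\,\omega\cdot\xi}{u^{3/2}}\,\hat h\,d\rho .$$
These functions are linear in $h$ and smooth in $u\ge0$, and their $u$-derivatives are bounded by $C\|h\|$. The anisotropy of the profile $h_\theta$ is measured by
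$$\Lambda(t)=\sup\big\{|\partial_uE^{h_\theta}_\omega(u)|:\ \omega\in V,\ |\omega|=1,\ 0\le u\le\max(t,\tau)^2\big\}.$$

**Lemma 7.** *Let $\theta$ be near $\theta_0$. Suppose $\|h\|\le1$, $h(0)=\cos\theta$ and $\nabla h(0)=0$, and put $\gamma=\|h-h_\theta\|$. Then there is a unit vector $\omega\in V$ such that, for all $0\le t\le\delta$,*
$$h(t\omega)-h(0)\le P(\theta)-c(t^2-\tau^2)^2-c\,\gamma^2t^2+\Lambda(t)\,t^2|t^2-\tau^2| .$$

*Proof.* The function $\omega\mapsto E^h_\omega(\tau^2)$ is even and has mean zero, and $\omega\mapsto O^h_\omega(\tau^2)$ is odd. So we can choose $\omega$ such that both are nonpositive.

Write $h=h_\theta+(h-h_\theta)$ and note that $O^{h_\theta}=0$. Integrating the derivatives from $\tau^2$ to $t^2$ gives
$$h(t\omega)-M_th\le\big(C\gamma+\Lambda(t)\big)\,t^2|t^2-\tau^2| .$$
Add Lemma 3(c). Since $C\gamma t^2|t^2-\tau^2|\le C\delta\big(\gamma^2t^2+(t^2-\tau^2)^2\big)$, this term is absorbed when $\delta$ is small. ∎

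For isotropic textures we obtain the exact decay near the low end, in every degree.

**Theorem 8.** *Let $f$ be isotropic, let $0\le k\le n-1$, and define $\theta_0$ and $P$ using a subspace of dimension $q=k+1$. Then $Z^-(S,p)$ is light for $\nu_k(f)$ in each of the following cases:*

- $S>\cos\theta_0$;
- $S=\cos\theta$ *with $\theta$ near $\theta_0$, and $p>P(\theta)$.*

*Consequently, for $\theta>\theta_0$ near $\theta_0$,*
$$\lim_{T\to\infty}\frac1{T^2}\log\nu_k(f)\big\{d\le-T\cos\theta,\ d-b\ge TP(\theta)\big\}=-\frac12 . \tag{5}$$

*Proof.* We may assume that $f$ is normalized. Say that a function $h$ has a *barrier* with respect to $V$ if (B1) and (B2) hold and, for some unit $\omega\in V$,

- **(B3)** $h<h(0)+p$ on the half-disc $\Pi=\{t\omega+w\in B_\delta:t\ge0,\ w\in W\}$.

*Step 1: functions in the unit ball have barriers.* Let $\|h\|\le1$, $h(0)\ge S$ and $\nabla h(0)=0$. Let $V$ be a $q$-dimensional invariant subspace of $\nabla^2h(0)$ on which this matrix is positive semidefinite. By isotropy, no constant depends on $V$.

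By Lemma 3(a), there is no such $h$ in the first case. In the second case, $h(0)=\cos\theta'$ with $\theta_0\le\theta'\le\theta$, and $h$ is close to $h_*$. So (B1) and (B2) hold.

Apply Lemma 7 with $\theta'$. The profile $h_{\theta'}$ is invariant under $O(V)\times O(W)$. Therefore $\Lambda=0$, and $\nabla_Wh_{\theta'}=0$ on $V$. The map $t\mapsto\nabla_Wh(t\omega)$ thus has second derivative at most $C\gamma$. It vanishes at $0$, and so does its first derivative, because $V$ is invariant. Hence $|\nabla_Wh(t\omega)|\le C\gamma t^2$, and (B1) gives
$$h(t\omega+w)\le h(t\omega)+C\gamma^2t^4\quad\text{on }\Pi .$$
The term $-c\gamma^2t^2$ in Lemma 7 absorbs this error. So $h\le h(0)+P(\theta')$ on $\Pi$, which proves (B3).

*Step 2: a barrier excludes a long bar.* Let a bar of degree $k$ in $TZ^-(S,p)$ die at a point $z$ at distance more than $1$ from $\partial Q_L$. Put $F=-f(z+\cdot)/T$. The positive eigenspace $V$ of $\nabla^2F(0)$ has dimension $q$. Suppose that $F$ has a barrier with respect to $V$, and define $X_y$ as in Proposition 6.

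By (B2), the homology of the sets $X_y$ is a direct summand of the persistence module down to a level below $F(0)$. No other critical point has the value $F(0)$, so our bar belongs to this summand. It is represented by a reduced class $\zeta\in\tilde H_k(X_y)$, with $y\ge F(0)+p$, that dies exactly at the level $F(0)$.

By Morse theory, just above that level $\zeta$ is a nonzero multiple of the attaching sphere of the handle at $0$. By (B1), the set $\{F>F(0)\}\cap B_\delta$ misses $W$. The core of the handle is tangent to $V$, so the attaching sphere generates $\tilde H_k(B_\delta\setminus W)$. Thus $\zeta\neq0$ in $\tilde H_k(B_\delta\setminus W)$.

On the other hand, (B3) gives $X_y\subset B_\delta\setminus\Pi\subset B_\delta\setminus W$. The set $B_\delta\setminus\Pi$ is star-shaped about $-\delta\omega/2$. So $\zeta=0$ there, a contradiction.

*Step 3: conclusion.* Let $\mathcal C$ be the set of $F\in C^2(B_1)$ such that $F(0)\ge S$, the origin is a nondegenerate critical point whose positive eigenspace has dimension $q$, and $F$ has no barrier with respect to that eigenspace.

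Suppose that $F_i\in\mathcal C$ converge to $h$ with $\|h\|\le1$. Along a subsequence, their eigenspaces converge to a subspace $V$ as in Step 1. Then $h$ has a barrier. Conditions (B1)–(B3) are strict inequalities on compact sets, so $F_i$ has a barrier for large $i$, which is impossible. By Step 2 and Lemma 2, $Z^-(S,p)$ is light.

For (5), put $Z=Z^-(\cos\theta,P(\theta))$. It is heavy by Proposition 6. For every $\varepsilon>0$, the set $(1+\varepsilon)Z\subset Z^-(\cos\theta,(1+\varepsilon)P(\theta))$ is light. ∎

At the high end we need a criterion that does not assume isotropy. Call $h\in\mathcal H$ a *candidate at level $S$* if $\|h\|\le1$, $h(0)\ge S$, $\nabla h(0)=0$, and $\nabla^2h(0)$ is positive semidefinite. An *escape ray below $p$* is a unit vector $\omega$ such that $h(t\omega)<h(0)+p$ for $0\le t\le\delta$ and $h(\delta\omega)<h(0)$.

**Lemma 9.** *For an arbitrary texture, if every candidate at level $S$ has an escape ray below $p$, then $Z^+(S,p)$ is light for $\nu_0$. In particular, this holds if $S>\cos\theta_0$, where $\theta_0$ belongs to $V=\mathbb R^n$.*

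*Proof.* Let $\mathcal C$ consist of the $F\in C^2(B_1)$ with $F(0)\ge S$, $\nabla F(0)=0$ and $\nabla^2F(0)$ positive semidefinite that have no escape ray below $p$. This set is closed and contains no $h$ with $\|h\|\le1$.

An escape ray joins a local minimum to a lower point. By the elder rule, the bar born at that minimum is shorter than $p$. So Lemma 2 applies to the birth points. If $S>\cos\theta_0$, there are no candidates, by Lemma 3(a). ∎

The positions of the two ends already satisfy a sharp inequality. Let $S^\pm$ be the supremum of all $S$ such that $Z^\pm(S,p)$ is heavy for $\nu_0$ for some $p>0$, with $\sup\emptyset=0$.

**Corollary 10.** *Every texture satisfies*
$$1-(S^+)^2\ \ge\ \frac{3n}{n+2}\,\big(1-(S^-)^2\big).$$
*Equality holds for isotropic textures. For a normalized texture, equality forces $\kappa$ to be constant.*

*Proof.* Normalize the texture. By (4), Proposition 6(a) gives $1-(S^-)^2\le1/\max\kappa$, and Lemma 9 gives $1-(S^+)^2\ge3n/((n+2)\bar\kappa)$. Now use $\bar\kappa\le\max\kappa$. In the isotropic case, Theorem 8 and Proposition 6(b) turn both bounds into equalities. ∎

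## 5. Rigidity

Corollary 10 compares a maximum with an average at the level of fourth moments. We now make the same comparison at every order.

**Proposition 11.** *Let $f$ and $g$ be normalized textures whose covariances have different Taylor series at $0$, and let $f$ be isotropic. Let $\theta_0$ and $P_f$ belong to $f$ and $V=\mathbb R^n$. Then at least one of the following holds.*

*(I) Some set $Z^-(S,p)$ is heavy for $\nu_0(g)$ and light for $\nu_0(f)$.*

*(II) For all $\theta>\theta_0$ near $\theta_0$, the set $Z^+(\cos\theta,P_f(\theta))$ is light for $\nu_0(g)$.*

*Proof.* Write $r_g-r_f=R+O(|x|^{2m+2})$, where $R\ne0$ is a homogeneous polynomial of degree $2m$. Normalization gives $m\ge2$. If $m=2$, then $\kappa_g=\kappa_f+24R$ on the unit sphere. If $m\ge3$, then $\kappa_g=\kappa_f$ is constant.

*Case 1: $R$ is positive somewhere.* Let $e$ maximize $R$ on the unit sphere. The line $\mathbb Re$ is admissible for $g$, and we use it for both textures.

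If $m=2$, then by (4) the critical angle of $g$ is smaller than that of $f$. If $m\ge3$, the angles agree, and by Lemma 4 the function $P$ of $g$ exceeds that of $f$ just beyond this angle. In either situation, Proposition 6(a) provides a set that is heavy for $\nu_0(g)$, and Theorem 8 shows that it is light for $\nu_0(f)$. So (I) holds.

*Case 2: $R\le0$.* The mean of $R$ over the unit sphere is then negative. Use $V=\mathbb R^n$ for both textures.

If $m=2$, then $\bar\kappa_g<\kappa_f$. By (4), the critical angle of $g$ is larger than $\theta_0$, and Lemma 9 gives (II). The case $m=3$ needs a separate argument, given in Appendix B.

Let $m\ge4$. The critical angles agree, and Lemma 4 gives
$$P_g(\theta)\le P_f(\theta)-c(\theta-\theta_0)^{m-1}. \tag{6}$$
We claim that the profiles of $g$ satisfy
$$\Lambda(t)\le C\max(t,\tau)^{2m-6}. \tag{7}$$

To see this, expand $\hat h_{\sqrt v,\theta}$ in powers of $v$. The coefficient of $v^i$ is a polynomial of degree at most $i+1$ in $|\xi|^2$. The Taylor term of degree $2l$ of the corresponding element of $\mathcal H$ therefore involves only spectral moments of order at most $2l+2i+2$. Moments of order less than $2m$ are those of $f$, so this term is radial whenever $l+i\le m-2$.

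Its nonradial part is what contributes the monomial $u^{l-2}v^i$ to $\partial_uE_\omega^{h_{\sqrt v,\theta}}(u)$. This smooth function of $(u,v)$ thus has no Taylor terms of total degree at most $m-4$. It is $O((u+v)^{m-3})$, uniformly in $\omega$ and $\theta$, which proves (7).

Now let $h$ be a candidate for $g$ at level $\cos\theta$. By Lemma 3(a), $h(0)=\cos\theta'$ with $\theta_0\le\theta'\le\theta$. Apply Lemma 7 with $\theta'$, and put $x=|t^2-\tau^2|$. By (7), the error term is at most
$$C(\tau^2+x)^{m-2}x\ \le\ C\tau^{2m-4}x+Cx^{m-1}\ \le\ \tfrac c2x^2+C\tau^{4m-8},$$
because $m-1\ge3$ and $x\le\delta^2$. Since $\tau^2\le C(\theta-\theta_0)$, we obtain
$$h(t\omega)-h(0)\le P_g(\theta)+C(\theta-\theta_0)^{2m-4}-\tfrac c2(t^2-\tau^2)^2\qquad(0\le t\le\delta).$$

We have $2m-4>m-1$. By (6), the right side is less than $P_f(\theta)$ for $\theta>\theta_0$ near $\theta_0$. It is also negative at $t=\delta$. So $\omega$ is an escape ray below $P_f(\theta)$, and Lemma 9 gives (II). ∎

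**Theorem 12 (Rigidity).** *Let $f$ be an analytic isotropic texture on $\mathbb R^n$, $n\ge2$. Let $g_1,\dots,g_N$ be arbitrary textures on $\mathbb R^n$, and let $\lambda_1,\dots,\lambda_N>0$. Then*
$$\nu_0(f)=\sum_{i=1}^N\lambda_i\,\nu_0(g_i)$$
*if and only if there are invertible linear maps $A_i$ such that $g_i$ has the law of $f\circ A_i$ for every $i$, and $\sum_i\lambda_i|\det A_i|=1$.*

*Proof.* By Proposition 6(a), every texture has $\nu_0\ne0$. In view of Proposition 1, it suffices to show that the identity forces each $g_i$ to be a linear image of $f$ in law.

Let $J$ be the set of indices for which this fails, and suppose $J\neq\emptyset$. The remaining terms are multiples of $\nu_0(f)$. Subtracting them and normalizing all textures, we obtain
$$\nu_0(f)=\sum_{i\in J}\lambda_i'\,\nu_0(g_i),\qquad\lambda_i'>0 .$$
The spectral measure of $f$ is determined by its moments. So for each $i\in J$ the Taylor series of $r_{g_i}$ and $r_f$ differ, and Proposition 11 applies.

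Alternative (I) is impossible, because $\lambda_i'\nu_0(g_i)\le\nu_0(f)$. Thus (II) holds for every $i\in J$. Choose one angle $\theta>\theta_0$ that works for all of them. Then $Z^+(\cos\theta,P_f(\theta))$ is light for each $\nu_0(g_i)$, and hence for $\nu_0(f)$. This contradicts Proposition 6(b). ∎

One may ask whether higher-dimensional features are as informative as components. Within the isotropic class, they are.

**Theorem 13.** *Let $f_1,\dots,f_N$ be analytic isotropic textures, no two of which agree in law up to a dilation. For each $0\le k\le n-1$, the measures $\nu_k(f_1),\dots,\nu_k(f_N)$ are linearly independent. In particular, any single $\nu_k$ determines an analytic isotropic texture within that class.*

*Proof.* Normalize the textures and take $q=k+1$. For small $\varepsilon>0$, let $\vartheta_i$ be the solution of $P_i(\vartheta)=\varepsilon\cos\vartheta$ near the critical angle of $f_i$. By (5),
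$$\nu_k(f_i)\big(TZ^-(1,\varepsilon)\big)=\exp\Big(-\frac{T^2}{2\cos^2\vartheta_i}+o(T^2)\Big).$$

The $\vartheta_i$ are distinct for small $\varepsilon$. This is clear for two textures with different critical angles. If the critical angles agree, so do $m_1$ and $m_2$. The covariances then first differ at an order $2m\ge6$, and Lemma 4 shows that the two functions $P$ differ just beyond that angle.

Functions of $T$ with distinct exponential rates are linearly independent. The last claim follows because a dilation by $\lambda$ multiplies $\nu_k\ne0$ by $\lambda^n$. ∎

## 6. Evaluation

We compare the mean diagram with local statistics in a thought experiment, and then return to classification.

### 6.1 Comparison to local statistics

Let $f$ be the planar texture with covariance $e^{-|x|^2/2}$. For $m\ge3$, let $g_m$ have the spectral density
$$\frac1{2\pi}e^{-|\xi|^2/2}\,(1+\cos2m\phi),$$
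where $\phi$ is the polar angle of $\xi$. This density vanishes along $2m$ rays, so $g_m$ is not isotropic.

Nevertheless, all its moments of order less than $2m$ equal those of $f$. The derivatives of order at most $m-1$ at a point therefore have the same joint law for both fields. In particular, the fields have the same Euler characteristic curve per unit area, and the same densities of minima, saddles and maxima at every level.

Both textures are normalized, so a linear map relating them would be orthogonal, and there is none. Theorem 12 gives $\nu_0(g_m)\ne\nu_0(f)$ for every $m$. The difference lies entirely in how the critical values are paired.

For this $f$ the low end is explicit. With $q=1$ we have $s=(1-a^2)/\sqrt2$, and maximizing $G$ gives
$$\cos^2\theta_0=\frac23,\qquad P(\theta)=\frac{(\sqrt2\sin\theta-\cos\theta)^2}{2\sqrt2\,\sin\theta}.$$

### 6.2 Texture recognition

Put $x_L(g)=\Phi_\sigma(D_0(g|_{Q_L}))/|Q_L|$.

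**Corollary 14.** *Fix any $\sigma>0$ and an analytic isotropic texture $f$.*

*(a) For every texture $g$, the distance $\|x_L(f)-x_L(g)\|$ converges almost surely to a constant. This constant is zero if and only if $g$ has the law of $f\circ A$ with $|\det A|=1$.*

*(b) Suppose that none of the textures $g_1,\dots,g_N$ is a linear image of $f$ in law. Train a hard-margin support vector machine with kernel $k_\sigma$ to separate $f$ from the others, using one sample of each texture on $Q_L$. Almost surely, for all large $L$, the margin is at least a positive constant times $|Q_L|$, and a further sample of any of these textures is classified correctly.*

*Proof.* By Proposition 1, $x_L(g)\to\Phi_\sigma(\nu_0(g))$ almost surely. Since $\Phi_\sigma$ is linear and injective, (a) is the case $N=1$ of Theorem 12.

The same theorem shows that $\Phi_\sigma(\nu_0(f))$ has positive distance from the convex hull of the points $\Phi_\sigma(\nu_0(g_i))$. So the margin of the normalized training set converges to a positive number. The distance between a normalized test point and the training point of the same texture tends to zero. ∎

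## 7. Conclusion

The mean diagram of connected components identifies an analytic isotropic Gaussian texture among all stationary ones, up to the linear maps that no mean diagram can detect. For this model, the margin that stability protects is therefore positive.

Two questions remain open. First, our proof uses exponentially rare bars and gives no useful numerical bound on the margin. Second, we do not know whether two textures that are both anisotropic can share a mean diagram without being linearly equivalent. The decay rates used here are functions of one variable, so that case will probably require finer asymptotics.

## Appendix

### A. Existence of the mean diagram

We prove Proposition 1. Fix rational levels $y\le y'$, which are almost surely regular values. For a set $X$, write $X^y=X\cap\{f\le y\}$, and let $\operatorname{rk}(X)$ be the rank of $H_k(X^y)\to H_k(X^{y'})$. For a convex polytope, this rank is at most the number of critical points on all its faces.

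*Near-additivity.* Cut a convex polytope $Q$ along a cubical grid into cells $Q_i$. Let $\Sigma=\bigcup_i\partial Q_i$, and let $\mathcal N_\partial$ count the critical points on the proper faces of all cells.

For any filtered pair $(X,X')$, the long exact sequence shows that the absolute and the relative rank differ by at most $\dim H_*(X'^{\,y})+\dim H_*(X'^{\,y'})$. By excision, the relative rank of $(Q,\Sigma)$ is the sum of those of the pairs $(Q_i,\partial Q_i)$. The stratified Morse inequalities bound the Betti numbers of the sublevel sets in $\Sigma$ and in the $\partial Q_i$, in total, by $C\mathcal N_\partial$. Hence
$$\Big|\operatorname{rk}(Q)-\sum_i\operatorname{rk}(Q_i)\Big|\le C\mathcal N_\partial . \tag{8}$$

*Convergence of ranks.* Apply (8) to $LQ$ and a grid of integer mesh $\ell$. By (G1),
$$\limsup_{L\to\infty}\left|\frac{\mathbb E\operatorname{rk}(LQ)}{|LQ|}-\frac{\mathbb E\operatorname{rk}([0,\ell]^n)}{\ell^n}\right|\le\frac C\ell .$$
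So $\mathbb E\operatorname{rk}(LQ)/|LQ|$ converges to a limit that does not depend on $Q$.

For the cubes $Q_L$, the same estimate holds almost surely without the first expectation. This follows from the ergodic theorem for the mixing action of $\ell\mathbb Z^n$, applied to the ranks and the critical point counts of the cells. The incomplete cells are lattice boxes in a layer of width $\ell$ along the boundary, and by the same theorem they contribute $o(L^n)$.

*Convergence of diagrams.* Consider a rectangle $(b,b']\times(d,d']$ with rational corners and $b'\le d$. The number of bars in it is an alternating sum of four ranks. Per unit volume, it therefore converges almost surely and in expectation.

The total number of bars per unit volume is asymptotically at most $\mathbb E\mathcal N$. The number of bars outside $[-M,M]^2$ per unit volume is asymptotically at most the density of critical points with $|f|>M$, which tends to $0$ as $M\to\infty$.

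On $[-M,M]^2$, a continuous map that vanishes on the diagonal is a uniform limit of step functions on such rectangles. So the normalized integrals converge, and by the Riesz theorem their limits are given by a finite measure on $\Omega^\circ$.

Finally, $D_k((f\circ A)|_{Q_L})=D_k(f|_{AQ_L})$. The limit in expectation does not depend on the shape of the window, so $\nu_k(f\circ A)=|\det A|\,\nu_k(f)$. ∎

### B. The sixth-order case

We complete Case 2 of Proposition 11 for $m=3$. Here the anisotropy error in Lemma 7 has the same order as the gain in (6), so the ray must be chosen more carefully. Put $\Psi=-R$, a nonzero, nonnegative form of degree six.

**Lemma 15.** *There is $c_1>0$, depending on $\Psi$, such that for every harmonic quadratic form $U$ some unit vector $\omega$ satisfies $U(\omega)\ge0$ and $\Delta\Psi(\omega)\ge c_1$.*

*Proof.* We may assume that $U$ has norm one, since a vector that works for some nonzero form also works for $U=0$.

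Let $\Delta_S$ be the Laplacian of the unit sphere. There, $\Delta_SU=-2nU$ and $\Delta\Psi=\Delta_S\Psi+6(n+4)\Psi$. By Kato's inequality, $U_+=\max(U,0)$ satisfies $\Delta_SU_+\ge-2nU_+$ in the sense of distributions. Since $\Psi\ge0$, integration over the sphere gives
$$\int U_+\,\Delta\Psi\ \ge\ (4n+24)\int U_+\Psi .$$

The form $U$ has mean zero, so $U_+\ne0$. Also, $\Psi>0$ almost everywhere. The ratio $\int U_+\Psi\big/\int U_+$ is thus positive and continuous on the compact set of harmonic quadratic forms of norm one. So the mean of $\Delta\Psi$ with weight $U_+$ is at least some $c_1>0$, and the claim follows. ∎

The textures $f$ and $g$ share $m_1$, $m_2$, $\theta_0$ and $\alpha$. Let $\beta$ belong to $f$. By (3), $h_*=(r+\frac{m_1}{m_2}\Delta r)/\cos\theta_0$. The profile $h_*$ of $g$ therefore has the quartic Taylor term
$$-\beta|x|^4-c_2\,\Delta\Psi(x),\qquad c_2=\frac{m_1}{m_2\cos\theta_0}.$$

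Let $h$ be a candidate for $g$ at level $\cos\theta$. By Lemma 3(a), $\|h-h_*\|=o(1)$ uniformly as $\theta\downarrow\theta_0$. Let $h_2$ be the quadratic Taylor term of $h$, and let $\bar h_2$ be its mean over the unit sphere. Divide (2) by $t^2$ and let $t\to0$. Since $\alpha$ is increasing, this gives $\bar h_2\le\alpha(\theta)$.

Apply Lemma 15 to $U=\bar h_2|x|^2-h_2$. We obtain $\omega$ with $h_2(\omega)\le\alpha(\theta)$ and $\Delta\Psi(\omega)\ge c_1$. Both conditions are even in $\omega$, so we may also assume that the cubic Taylor term of $h$ is nonpositive at $\omega$. For small $\delta$, $\theta$ near $\theta_0$ and $0\le t\le\delta$, Taylor's formula gives
$$h(t\omega)-h(0)\le\alpha t^2-\big(\beta+c_1c_2-o(1)\big)t^4+Ct^5\le\alpha t^2-\beta't^4,$$
where $\beta'=\beta+c_1c_2/2$.

The right side is negative at $t=\delta$ and never exceeds $\alpha^2/4\beta'$. By Lemma 3(b), $P_f(\theta)\sim\alpha^2/4\beta$, which is larger. So $\omega$ is an escape ray below $P_f(\theta)$ for all $\theta>\theta_0$ near $\theta_0$, and Lemma 9 gives (II). ∎
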